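\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\core}{\operatorname{core}}

\begin{document}
\title{Envy-Free Allocations for Graphical Valuations: Tree-Partition-Width and Minor-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Envy-Free Graphical Allocations Beyond Vertex Cover}
\institute{}
\maketitle

\begin{abstract}
We study the search for envy-free allocations under additive graphical valuations, where agents are the vertices of a simple graph, items are its edges, and only the ends of an edge can value it. Misra and Sethia showed that the problem is fixed-parameter tractable (FPT) in the vertex cover number if there are boundedly many distinct utilities. Let $p$ be the largest number of distinct positive utilities of a single agent. We show that the problem is FPT in $p$ plus the tree-partition-width, a parameter that is at most the vertex cover number and is also bounded in terms of vertex integrity or tree-cut width. For treedepth plus feedback vertex number, it is W[1]-hard even when $p=2$.

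We then classify all minor-closed graph classes, for utilities written in binary. The problem is polynomial, with no bound on $p$, if the class omits some $K_{2,t}$, and is NP-hard otherwise. It is FPT in $p$ if the class omits a member of each of four explicit families, and is W[1]-hard otherwise. It is polynomial for each fixed $p$ if the class omits a planar graph, and is NP-hard for $p=2$ otherwise.

\keywords{Fair Division \and Graphical Valuations \and Parameterized Complexity \and Graph Minors}
\end{abstract}

\section{Introduction}

A division of indivisible items is \emph{envy-free} (EF) if nobody would rather have another agent's bundle. Such a division need not exist, and testing for one is hard in general. It is therefore natural to ask which structure in the valuations makes the test efficient.

In the \emph{graphical valuations} of Christodoulou et al.~\cite{CFKS}, this structure is a simple graph whose vertices are the agents and whose edges are the items. Misra and Sethia~\cite{MS} gave a polynomial algorithm for EF allocations under $\{0,1\}$ utilities and proved NP-hardness for $\{0,1,d\}$ utilities. They also showed that the problem is FPT in the vertex cover number when the number of distinct utilities is bounded~\cite[Theorem 5]{MS}, and they asked about smaller structural parameters. Kanellopoulos et al.~\cite{KNPSV} later showed that the bound on the utilities cannot simply be dropped: the problem is then weakly NP-hard at vertex cover number two.

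We extend the vertex cover theorem to much more general graphs. Among minor-closed classes, we determine exactly where having few distinct utilities gives fixed-parameter tractability, and exactly where the assumption is unnecessary, provided that $\mathrm{FPT}\ne\mathrm{W}[1]$.

\paragraph{Our Contributions.} Graphs are simple, valuations are additive, and utilities are written in binary. We write $p$ for the largest number of distinct positive utilities of one agent. Different agents may use different values.
\begin{itemize}
\item An EF allocation can be found, if there is one, in time $f(k,p)|\cI|^{O(1)}$, where $k$ is the tree-partition-width and $|\cI|$ is the input length (Theorem~\ref{thm:tpw}). This contains the vertex cover theorem. It also covers vertex integrity, tree-cut width, and treewidth plus maximum degree.
\item The problem is W[1]-hard in treedepth plus feedback vertex number, even for $p=2$ (Theorem~\ref{thm:td}).
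\item On a minor-closed class that omits some $K_{2,t}$, such as the outerplanar graphs, the problem is polynomial for \emph{arbitrary} utilities. On all other minor-closed classes it is NP-hard (Theorem~\ref{thm:class}).
\item On a minor-closed class that omits a member of each of four explicit families, the problem is FPT in $p$. On all other minor-closed classes it is W[1]-hard in $p$ (Theorem~\ref{thm:class}). Here and in the previous item, the degree of the polynomial depends on the class.
\item The algorithms apply even if the hypothesis on the graph holds only after edges valued by two binary agents are contracted (Corollary~\ref{cor:binary}). They therefore also extend the polynomial algorithm of~\cite{MS} for $\{0,1\}$ utilities.
\end{itemize}
All the algorithms come from one dynamic program (Theorem~\ref{thm:alg}). Most of the work for the classification is in a structure theorem, which produces edge cuts of logarithmic size from the excluded minors (Theorem~\ref{thm:structure}).

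\paragraph{Additional Related Work.} The closest work is that of Kanellopoulos et al.~\cite{KNPSV}. For simple graphs of treewidth $w$ and utilities at most $W$, they give a $W^{O(w)}n^{O(1)}$ algorithm. This is pseudo-polynomial for fixed $w$, whereas our running times are polynomial in $\log W$. They also give an FPT algorithm in the number of edges valued above $1$, and prove W[1]-hardness in the vertex cover number when $p$ is unrestricted. Structural parameters for EFX orientations are studied in~\cite{BGRS,DEGK}.

Several of our ingredients have precedents. Solving an integer program at each node of a decomposition is the approach of Ganian et al.~\cite{GKS} for tree-cut width. Bodlaender et al.~\cite{BCW} use it for orientation problems on tree-partitions whose width also counts the edge weights. Keeping only undominated partial solutions goes back to Nemhauser and Ullmann~\cite{NU}. Mixed integer programs whose continuous part can be rounded without loss appear in~\cite{BFNST,CKLPP}.

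\section{Preliminaries}

\paragraph{Model.} An instance $\cI$ consists of a simple graph $G=(V,E)$ on $n$ agents and nonnegative integers $u_i(e)$, with $u_i(e)=0$ unless $i$ is an end of $e$. The value of a bundle is the sum of the values of its items. An allocation $\Phi$ partitions $E$ among the agents. It is EF if $u_i(\Phi_i)\ge u_i(\Phi_j)$ for all $i,j$, and it is an \emph{orientation} if every edge goes to one of its ends. The problem \textsc{Graphical EF} is to find an EF allocation or report that there is none. We assume $p\ge1$.

\paragraph{Demands.} A \emph{demand instance} also specifies an integer $d_i$ for each agent. Agent $i$ is \emph{satisfied} if its utility is at least $d_i$, and we seek an orientation that satisfies everyone.

\begin{lemma}[\cite{MS}]\label{lem:demand}
Let $d_i=\max_e u_i(e)$. An EF allocation exists if and only if some orientation satisfies all agents, and every such orientation is EF.
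\end{lemma}
\begin{proof}
Under an EF allocation, $i$ does not envy the holder of its best item, so it is satisfied. Moving an edge from a non-end to an end hurts nobody. Conversely, under an orientation, any other agent holds at most one item that $i$ values. \qed
\end{proof}

Our algorithms solve arbitrary demand instances. Components can be treated separately, so we take $G$ to be connected.

\paragraph{Nested Families.} For $C\subseteq V$, let $N(C)$ be the set of neighbors of $C$ outside $C$, and let $E(C)$ be the set of edges with at least one end in $C$. A \emph{nested family} $\cL$ is a family of nonempty vertex sets, including $V$, such that any two members either are comparable under inclusion or are disjoint with no edge between them. The \emph{children} of $C\in\cL$ are the maximal members properly inside $C$. The \emph{bag} $B(C)$ consists of $N(C)$ and the vertices of $C$ that lie in no child. Thus $N(D)\subseteq B(C)$ for each child $D$. Also, $E(C)$ is the disjoint union of the sets $E(D)$ over the children and some edges inside $B(C)$.

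A rooted tree decomposition of width $w$ gives a nested family with bags of size at most $w+1$: for each node, take the set of vertices that occur only in its subtree, if this set is nonempty. We use the following facts.
\begin{itemize}
\item Graphs that exclude a fixed planar minor have bounded treewidth~\cite{RS}, and an optimal tree decomposition is then computable in linear time~\cite{Bod}.
\item The tree can be made binary. Every member then has at most two children.
\item Alternatively, a tree decomposition of a connected graph can be changed in polynomial time, without increasing its width, so that the bags on either side of each tree edge induce a connected subgraph~\cite{FN}. Then $G-C$ is connected for every member $C\neq V$.
\end{itemize}

\section{Envy-Free Allocations Beyond Vertex Cover}

We begin with the decompositions on which our algorithm runs.

\begin{definition}\label{def:dec}
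A nested family is a \emph{$(k,L)$-decomposition} if every member $C$ satisfies the following.
\begin{enumerate}
\item $|B(C)|\le k$.
\item Any two vertices of $N(C)$ are joined by at most $L$ edge-disjoint paths whose interiors are nonempty and lie in $C$.
\item All but at most $k$ children of $C$ are light. Here $D$ is \emph{light} if at most one vertex of $N(D)$ has more than $k$ neighbors in $D$.
\end{enumerate}
\end{definition}

Let $R(C)$ be the set of vectors $z\in\mathbb{Z}_{\ge0}^{N(C)}$ for which some orientation of $E(C)$ satisfies all agents of $C$ and gives each $i\in N(C)$ utility at least $z_i$. Let $P(C)$ be the set of coordinatewise maximal vectors of $R(C)$. The instance has a solution exactly when $P(V)$ contains the empty vector.

\begin{lemma}\label{lem:pareto}
In a $(k,L)$-decomposition, $|P(C)|\le 2^{k^2L}$ for every member $C$.
\end{lemma}
\begin{proof}
Apply Menger's theorem to each pair in $N(C)$, and let $F\subseteq E(C)$ be the union of the resulting cuts. Then $|F|\le k^2L$, and each component of the graph $(C\cup N(C),E(C)\setminus F)$ contains at most one vertex of $N(C)$. Once $F$ is oriented, the components can be oriented independently, and each has at most one coordinate to maximize. So each orientation of $F$ accounts for at most one maximal vector. \qed
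\end{proof}

We use the mixed version of Lenstra's theorem.

\begin{theorem}[\cite{Len}]\label{thm:lenstra}
A system of rational linear inequalities of size $\ell$, with $q$ integer variables and any number of real variables, can be solved in time $g(q)\ell^{O(1)}$ for a computable function $g$.
\end{theorem}

\begin{theorem}\label{thm:alg}
A demand instance given with a $(k,L)$-decomposition can be solved in time $f(k,p)\,2^{O(k^3L)}|\cI|^{O(1)}$ for a computable function $f$. If every member has at most $k$ children, then $f(k,p)$ can be replaced by $2^{O(k^2)}$.
\end{theorem}
\begin{proof}
Let $\Pi$ be an upper bound on all the sizes $|P(C)|$. We compute the sets $P(C)$ from the bottom up, storing an orientation for each vector. If one of these sets is empty, we reject. Fix $C$ and suppose that its children have been processed. Children $D$ with $N(D)=\emptyset$ need no further attention.

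\paragraph{Testing whether $z\in R(C)$.} Call the children that are not light \emph{exceptional}. If there are at most $k$ children, call all of them exceptional. We try every orientation of the edges of $E(C)$ inside $B(C)$, and every choice of a vector of $P(D)$ for each exceptional child $D$. There are at most $2^{k^2}\Pi^k$ combinations. Each leaves a residual requirement $r_i$ for every $i\in B(C)$, namely $z_i$ (if $i\in N(C)$) or $d_i$ (if $i\in C$), minus the utility already assigned to $i$.

For each remaining child $D$, choose a \emph{hinge} $h(D)\in N(D)$ such that every other vertex of $N(D)$ has at most $k$ neighbors in $D$. The \emph{profile} of a vector of $P(D)$ is obtained by setting its hinge coordinate to zero and padding it with zeros to a vector on $B(C)$. By maximality, a profile $\alpha$ of $D$ determines the erased coordinate, which we denote by $g_D(\alpha)$. Coordinate $i$ of a profile is a sum of at most $k$ utilities of agent $i$. Hence at most $(p+1)^{k^2}$ profiles occur over all the children.

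We take an integer variable $x_{h,\alpha}$ for each $h\in B(C)$ and each profile $\alpha$ that occurs. We take a real variable $y_{D,\alpha}\ge0$ for each remaining child $D$ and each profile $\alpha$ of $D$. The constraints are:
\begin{align}
\sum_\alpha y_{D,\alpha}&=1 &&\forall\, D,\label{eq:1}\\
\sum_{D:\,h(D)=h}y_{D,\alpha}&=x_{h,\alpha} &&\forall\, h,\alpha,\label{eq:2}\\
\sum_{h,\alpha}\alpha_i\,x_{h,\alpha}+\sum_{D:\,h(D)=i}\ \sum_\alpha g_D(\alpha)\,y_{D,\alpha}&\ge r_i &&\forall\, i\in B(C).\label{eq:3}
\end{align}
Integral solutions are exactly the choices of one vector per child that meet the residual requirements.

Now take any solution and fix $x$. For each $h$, constraints~\eqref{eq:1} and~\eqref{eq:2} confine the variables of the children with hinge $h$ to a bipartite transportation polytope, whose vertices are integral. These variables occur in only one constraint~\eqref{eq:3}, the one for $i=h$. We may therefore replace them by a vertex that maximizes the left side of that constraint. Doing so for every $h$ gives an integral solution.

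There are at most $k(p+1)^{k^2}$ integer variables, so Theorem~\ref{thm:lenstra} completes the test. If all children are exceptional, we only check that $r_i\le0$ for all $i$.

\paragraph{Listing $P(C)$.} Suppose that we have found $P'\subseteq P(C)$. A \emph{candidate} is a vector $z$ with $z_i\in\{0\}\cup\{z'_i+1:z'\in P'\}$ for all $i$, such that $z\le z'$ holds for no $z'\in P'$. If $z^*\in P(C)\setminus P'$, then rounding each coordinate of $z^*$ down to an allowed value gives a candidate in $R(C)$. Conversely, from a candidate in $R(C)$ we reach a new vector of $P(C)$ by maximizing the coordinates in turn with binary search. Thus $(\Pi+1)^{k+1}|\cI|^{O(1)}$ tests suffice.

A nested family has at most $2n$ members. The total time is therefore
\begin{equation}\label{eq:time}
f(k,p)\,(\Pi+1)^{O(k)}\,|\cI|^{O(1)},
\end{equation}
with $f(k,p)=2^{O(k^2)}$ if all members have at most $k$ children. Lemma~\ref{lem:pareto} gives the stated bounds. \qed
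\end{proof}

A \emph{tree-partition} of $G$ is a partition of $V$ into parts indexed by the nodes of a tree, such that every edge lies inside a part or between two adjacent parts. Its width is the size of its largest part, and the \emph{tree-partition-width} is the least possible width.

A nonempty vertex cover of size $k$ gives a tree-partition of width $k$ indexed by a star. So does any set of at most $k$ vertices whose removal leaves components of size at most $k$, which covers vertex integrity. The parameter is also bounded in terms of tree-cut width, and in terms of treewidth plus maximum degree; see~\cite{BGJ}.

\begin{theorem}\label{thm:tpw}
On graphs of tree-partition-width at most $k$, demand instances, and hence \textsc{Graphical EF}, can be solved in time $f(k,p)|\cI|^{O(1)}$. Here $f$ is computable and the exponent is an absolute constant.
\end{theorem}
\begin{proof}
A tree-partition of width $w=O(k^7)$ can be computed in polynomial time~\cite{BGJ}. Root it, and for each node take the union $C$ of the parts in its subtree. Then $N(C)$ lies in the parent part, so $|B(C)|\le2w$. Since $G$ is simple, each vertex of $N(C)$ has at most $w$ edges to $C$. These sets thus form a $(2w,w)$-decomposition, and Theorem~\ref{thm:alg} applies. \qed
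\end{proof}

\section{Envy-Freeness and Excluded Minors}

Theorem~\ref{thm:alg} allows more than Theorem~\ref{thm:tpw} uses: a hinge may have any number of edges to a child, and $L$ may be logarithmic in $n$. We show that this is enough for every tractable minor-closed class. There are four families of obstructions, defined for $t\ge3$.

The \emph{necklace} $O_t$ is a cycle on $t$ vertices with each edge replaced by $t$ paths of length two.

An \emph{arm} is a rooted tree with $t$ non-root vertices that is either a star rooted at its center or a path rooted at an end. Take two arms and identify their roots. Join the non-root vertices of the first arm to a \emph{pole} $a$, and those of the second arm to a pole $b$. The graph $\Theta^j_t$ consists of $t$ copies of this graph that share only the poles, where $j\in\{0,1,2\}$ counts how many of the two arms are paths.

In each of the four families, every graph is a minor of the next one.

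\begin{theorem}\label{thm:class}
Let $\cG$ be a minor-closed class of simple graphs. Consider \textsc{Graphical EF} on $\cG$, with utilities written in binary.
\begin{enumerate}
\item If $\cG$ omits some $K_{2,t}$, the problem is solvable in polynomial time. Otherwise it is NP-hard.
\item If, for some $t$, $\cG$ omits all of $O_t,\Theta^0_t,\Theta^1_t,\Theta^2_t$, the problem is solvable in time $f(p)|\cI|^{O(1)}$. Otherwise it is W[1]-hard parameterized by $p$.
\item If $\cG$ omits some planar graph, the problem is solvable in time $|\cI|^{O(p)}$. Otherwise it is NP-hard even for $p=2$.
\end{enumerate}
The function $f$ and the constants in the exponents depend on $\cG$. The algorithms work for all demand instances on $\cG$.
\end{theorem}

We give the algorithms in this section and the reductions in Section~\ref{sec:hard}.

\subsection{Many Edge-Disjoint Paths Force a Minor}

An \emph{$a$--$b$ flow of value $\lambda$} is an acyclically directed subgraph of $G$ that is the union of $\lambda$ edge-disjoint directed $a$--$b$ paths. Any $\lambda$ edge-disjoint $a$--$b$ paths contain such a flow, since directed cycles can be deleted. A \emph{$t$-link} between $a$ and $b$ consists of disjoint connected sets $A\ni a$ and $A'\ni b$, together with $t$ further vertices that each have a neighbor in $A$ and a neighbor in $A'$. It is a model of a $K_{2,t}$ minor.

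\begin{lemma}\label{lem:link}
Let $G$ have treewidth at most $w$, and let $t\ge2$. Every $a$--$b$ flow of value greater than $\lambda_0=1+2wt\ln n$ contains a $t$-link between $a$ and $b$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be a flow of value $\lambda\ge1$ with no such link. Order its $\nu$ inner vertices by reachability. An antichain of size $t$ would give a link, with $A$ the set of its proper ancestors and $A'$ the set of its proper descendants. By Dilworth's theorem, there is a chain of at least $\nu/t$ inner vertices. It extends to a directed $a$--$b$ path with at least $\nu/t+1\ge(\nu+2)/t$ edges.

Since $G$ is simple and has treewidth at most $w$, the flow has at most $w(\nu+2)$ edges. The path therefore contains at least a $1/(wt)$ fraction of them. Deleting its edges, and any vertices that become isolated, leaves a flow of value $\lambda-1$ with no link. After $\lambda-1$ such steps an edge remains. Hence $1\le n^2e^{-(\lambda-1)/(wt)}$, that is, $\lambda\le\lambda_0$. \qed
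\end{proof}

\subsection{The Structure Theorem}

\begin{theorem}\label{thm:structure}
For every $t\ge3$ there are constants $k$ and $c$ with the following property. Every connected graph on $n\ge2$ vertices that has none of $O_t,\Theta^0_t,\Theta^1_t,\Theta^2_t$ as a minor has a $(k,c\log n)$-decomposition, which can be computed in polynomial time.
\end{theorem}

Fix such a graph $G$. As $O_t$ is planar, $G$ has treewidth at most some $w=w(t)$. Put
\[
s=\max\{4t^2,w+2\},\qquad K=6s^5.
\]

\begin{lemma}\label{lem:theta}
For distinct $a,b\in V$, the graph $G-a-b$ does not have $s$ disjoint connected sets that each contain at least $s$ neighbors of $a$ and at least $s$ neighbors of $b$.
\end{lemma}
\begin{proof}
Suppose it does, and root a spanning tree of one of the sets. Let $r$ be a lowest vertex whose proper descendants include $t^2$ neighbors of $a$ or $t^2$ neighbors of $b$. The subtree of each child of $r$ has at most $t^2$ vertices of each kind. Collect these subtrees until one of the two counts reaches $t^2$, say the count for $a$. The collection has at most $2t^2$ neighbors of $b$, so at least $t^2$ neighbors of $b$ other than $r$ lie outside it.

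We now have two trees, rooted at $r$ and sharing only $r$. Apart from $r$, one contains $t^2$ neighbors of $a$ and the other contains $t^2$ neighbors of $b$. Any $t^2$ vertices of a rooted tree include a chain or an antichain of size $t$. A chain gives a path arm as a minor, and an antichain gives a star arm. Since $s\ge4t$, some $t$ of the sets give the same ordered pair of arm types. So some $\Theta_t^j$ is a minor of $G$, a contradiction. \qed
\end{proof}

An \emph{$ab$-connector} is a path in $G-a-b$, possibly a single vertex, that has one end adjacent to $a$ and the other end adjacent to $b$. We call $a$ and $b$ \emph{tied} if they have $K$ disjoint connectors. Let $T$ be the graph on $V$ whose edges, the \emph{ties}, are the tied pairs.

\begin{lemma}\label{lem:conn}
Let $\mathcal{F}$ be a family of disjoint $ab$-connectors.
\begin{enumerate}
\item A path in $G-a-b$ meets fewer than $5s^2$ members of $\mathcal{F}$.
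\item If a connected set $D\subseteq V\setminus\{a,b\}$ contains $Ks^2$ members of $\mathcal{F}$, then some vertex of $D$ is tied to both $a$ and $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H$ be a connected subgraph of $G-a-b$ that contains $qs^2$ members of $\mathcal F$. Extend them to a rooted spanning tree $S$ of $H$. We claim that, for some vertex $x$, at least $q$ components of $S-x$ contain one of these connectors.

Suppose not. Repeatedly remove the subtree of a lowest vertex $x$ whose subtree contains $s$ whole connectors. This subtree meets at most $(q-1)(s-1)$ surviving connectors that avoid $x$, and at most one that contains $x$. A round thus destroys at most $qs$ connectors, so $s$ rounds are possible. The removed subtrees contradict Lemma~\ref{lem:theta}, which proves the claim.

If a path met $5s^2$ connectors, its union with them would be connected and have maximum degree at most four. This contradicts the claim for $q=5$. For the second part, take $q=K$. Each of the $K$ components contains an $xa$-connector and an $xb$-connector. \qed
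\end{proof}

\begin{lemma}\label{lem:short}
\begin{enumerate}
\item Let $x_0\dots x_r$ be a path in $T$ whose ends are joined by a path of $G$ avoiding $x_1,\dots,x_{r-1}$. Then $r<t$.
\item The number of paths in $T$ of length less than $t$ between two given vertices is bounded by a function of $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a set of at most $st$ ties, and a possibly empty path $Q$ of $G$ that avoids their ends. We can \emph{realize} these ties, that is, choose $s$ connectors for each so that all chosen connectors avoid each other, $Q$, and the ends of all the ties. Indeed, process the ties in turn. At a tie $ab$ we must avoid at most $s^2t+2st+1\le s^3$ paths of $G-a-b$, counting single vertices as paths. By Lemma~\ref{lem:conn}, they meet at most $5s^5$ of the $K=6s^5$ disjoint $ab$-connectors.

For the first part, suppose that $r\ge t$. Each tie $x_jx_{j+1}$ with $j\ge t$ has a connector avoiding $x_1,\dots,x_{t-1}$. Hence some path of $G$ joins $x_t$ to $x_0$ and avoids these vertices. Let $Q$ be its interior, and realize the first $t$ ties. Contracting the path from $x_t$ to $x_0$ now exhibits an $O_t$ minor, a contradiction.

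For the second part, note that the paths have at most $t$ vertices, and that at most $t!$ of them have the same vertex set. If there are too many, the sunflower lemma gives $st^2$ paths whose vertex sets are distinct, have equal size, and pairwise intersect in the same set $Y$. This set contains the two given vertices. So each of these paths has a subpath with distinct ends in $Y$ and a nonempty interior outside $Y$. Some $s$ of the subpaths have the same ends $a,b$. Realize all their ties. For each subpath, its interior together with the connectors of its ties is a connected set in $G-a-b$ with $s$ neighbors of $a$ and $s$ neighbors of $b$. These sets are disjoint, contrary to Lemma~\ref{lem:theta}. \qed
\end{proof}

Let $\cL_0$ be a nested family with bags of size at most $w+1$ in which $G-C$ is connected for every $C\ne V$. A \emph{crossing} of $C\in\cL_0$ is a path of $T$ that joins two distinct vertices of $N(C)$ and has its interior in $C$. By Lemma~\ref{lem:short}, every crossing has length less than $t$. Let $\core(C)$ be the set of vertices of $C$ that lie on crossings of $C$, and put $C^\circ=C\setminus\core(C)$. The next lemma says that no large flow remains once the core is removed.

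\begin{lemma}\label{lem:cut}
Let $C\in\cL_0$, let $D$ be a component of $G[C^\circ]$, and let $a,b\in N(D)$ be distinct. Then $a$ and $b$ are joined by $O(\log n)$ edge-disjoint paths with nonempty interiors in $D$, where the constant depends only on $t$.
\end{lemma}
\begin{proof}
We have $a,b\in N(C)\cup\core(C)$. Let $T_D$ be $T[D\cup\{a,b\}]$ with the edge $ab$ removed, if it is present.

\paragraph{Step 1: $a$ and $b$ lie in different components of $T_D$.} Otherwise, let $x\in D$ lie on an $a$--$b$ path of $T_D$. Delete any one vertex $y\ne x$. Along this path, $x$ still reaches $a$ or $b$. That vertex either belongs to $N(C)$, or still reaches $N(C)$ along one half of a crossing. So no single vertex other than $x$ separates $x$ from $N(C)$ in $T[C\cup N(C)]$. By Menger's theorem, $x$ lies on a crossing of $C$. This contradicts $x\in C^\circ$.

It follows that two vertices in different components of $T_D$ have fewer than $Ks^2$ disjoint connectors inside $D$. For the pair $a,b$, this is the second part of Lemma~\ref{lem:conn}. Any other such pair is not even tied.

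\paragraph{Step 2: splitting a large flow.} Put $M=(t+1)(2ts+1)+1$. Suppose that some $a$--$b$ flow with inner vertices in $D$ has value greater than $(2Ks^2)^M\lambda_0$. We derive a contradiction, which proves the lemma.

Consider any $a'$--$b'$ flow of value $\mu\ge2$ whose inner vertices are in $D$ and whose ends lie in different components of $T_D$. By Step 1 and Menger's theorem, fewer than $Ks^2$ inner vertices meet all of its $\mu$ paths, except possibly the edge $a'b'$. So some inner vertex $x$ lies on at least $\mu/(2Ks^2)$ of the paths. Their parts before and after $x$ form an $a'$--$x$ flow and an $x$--$b'$ flow. By acyclicity, these two flows share only $x$. At least one of them again has its ends in different components of $T_D$, so it can be split in turn.

After $M-1$ splits, we have $M$ flows in series from $a$ to $b$, each of value greater than $\lambda_0$. Consecutive flows share only their common end, and other pairs of flows are disjoint. Skip the first flow, take the next $t$, skip one, take the next $t$, and so on. This gives $2ts+1$ disjoint connected subsets of $D$, which we call \emph{segments}.

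\paragraph{Step 3: closing a necklace.} Each of $a,b$ reaches $N(C)$ through fewer than $t$ ties whose ends all lie in $N(C)\cup\core(C)$, and hence outside $D$. Fix $K$ disjoint connectors for each of these ties. A segment \emph{blocks} a tie if it meets all of them.

Fewer than $s$ segments block any one tie. Otherwise, take $s$ blocking segments $Z_i$ and $s$ of the connectors $Q_j$. The sets $Z_i\cup Q_j$ are connected and pairwise intersecting. By the Helly property of subtrees, one bag of a tree decomposition of width at most $w$ meets them all. This bag meets every $Z_i$ or every $Q_j$, which is impossible as $s\ge w+2$.

Hence some segment $Z$ blocks none of the ties. Since $G-C$ is connected, $a$ and $b$ are joined by a path in $G-Z$. Together with the flows before and after $Z$, this gives a path between the two ends of $Z$ whose interior avoids $Z$. By Lemma~\ref{lem:link}, each of the $t$ flows in $Z$ contains a $t$-link between its ends. Merge the two link sets at each common end, and merge the first and last link sets with the closing path. The result is a model of an $O_t$ minor, a contradiction. \qed
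\end{proof}

\begin{proof}[of Theorem~\ref{thm:structure}]
Let $\cL$ consist of the components of $G[C^\circ]$ over all $C\in\cL_0$. It contains $V$, because $\core(V)=\emptyset$. Ties and cores can be found by maximum flow computations, so $\cL$ is computable in polynomial time.

Let $C'\subseteq C$ be members of $\cL_0$. A vertex outside $C'$ that is tied to a vertex of $C'$ lies in $N(C')$, because $|N(C')|<K$. So a crossing of $C$ through a vertex of $C'$ contains a crossing of $C'$ through that vertex. Therefore $(C')^\circ\subseteq C^\circ$, and each component of $G[(C')^\circ]$ lies inside a component of $G[C^\circ]$. It follows that $\cL$ is a nested family.

For $D\in\cL$, choose the smallest $C\in\cL_0$ such that $D$ is a component of $G[C^\circ]$. The children of $D$ in $\cL$ are the components of the graphs $G[(C')^\circ]$ that lie in $D$, where $C'$ ranges over the children of $C$ in $\cL_0$. Writing $B_0(C)$ for the bag of $C$ in $\cL_0$, we obtain
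\[
B(D)\subseteq B_0(C)\cup\core(C)\cup\bigcup_{C'}\core(C').
\]
Every vertex of these cores lies on a path of $T$ of length less than $t$ between two vertices of $B_0(C)$. By Lemma~\ref{lem:short}, $|B(D)|$ is at most some $\beta=\beta(t)$.

Put $k=s\beta^2$. The first condition of Definition~\ref{def:dec} holds, and the second is Lemma~\ref{lem:cut}. The children of $D$ are disjoint and connected. By Lemma~\ref{lem:theta}, for each pair in $B(D)$, fewer than $s$ children contain more than $k$ neighbors of each vertex of the pair. So at most $k$ children are not light. \qed
\end{proof}

\subsection{The Algorithms}

\begin{proof}[of the upper bounds in Theorem~\ref{thm:class}]
Part 2 follows from Theorems~\ref{thm:alg} and~\ref{thm:structure}.

In parts 1 and 3, the class omits a planar graph, so the treewidth is at most a constant $w\ge1$. Take a nested family with bags of size at most $w+1$ and at most two children per member. In part 1, $G$ has no $t$-link, where we may assume $t\ge2$. By Lemma~\ref{lem:link}, the family is a $(w+1,\lambda_0)$-decomposition. The second statement of Theorem~\ref{thm:alg} gives polynomial time, whatever the value of $p$. In part 3, the utility of an agent takes at most $n^p$ values, so we apply~\eqref{eq:time} with $\Pi=n^{p(w+1)}$. \qed
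\end{proof}

Call an agent \emph{binary} if it has at most one distinct positive utility. The \emph{reduced graph} of an instance is obtained by deleting every edge that one of its ends values at $0$, contracting every remaining edge between two binary agents, and removing loops and duplicate edges. For a $\{0,1\}$ instance, the reduced graph has no edges.

\begin{corollary}\label{cor:binary}
For \textsc{Graphical EF}, Theorem~\ref{thm:tpw} and the upper bounds of Theorem~\ref{thm:class} also hold when their hypotheses are imposed on the reduced graph in place of $G$.
\end{corollary}
\begin{proof}
Use the demands of Lemma~\ref{lem:demand}, and scale the positive utilities of binary agents to $1$. Give each edge that one end values at $0$ to its other end, and lower that agent's demand accordingly.

Let $Z$ be a component of the remaining graph induced by the binary agents. We argue as in~\cite[Theorem 2]{MS}. If $Z$ contains a cycle or an agent who is already satisfied, orienting edges around the cycle and away from the cycle or agent satisfies all of $Z$. Otherwise $Z$ is a tree, and it can be satisfied exactly when one of its members receives an edge leaving $Z$. So we replace $Z$ by one agent with utilities $1$ and with demand $0$ or $1$, respectively.

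This agent needs at most one of its edges to any given neighbor, and may as well take the one that the neighbor values least. We give the others to the neighbor. The result is an equivalent demand instance on the reduced graph, and $p$ has not increased. \qed
\end{proof}

\section{Hardness of Envy-Free Graphical Allocations}\label{sec:hard}

Agents have the demands of Lemma~\ref{lem:demand} unless we \emph{prescribe} another demand $d$. To do so, replace $d$ by $\max\{d,0\}$, cap the agent's utilities at $d$, and attach a leaf. The new edge is worth $1$ to the leaf and $d$ to the agent. The leaf must receive it, so the agent must collect $d$ elsewhere. Capping does not change which bundles reach $d$, and $p$ grows by at most one.

We also use two gadgets.
\begin{itemize}
\item A \emph{shared item} of size $\mu$ between $a$ and $b$ is a common neighbor who values both of its edges at $1$, while $a$ and $b$ value their respective edges at $\mu$. We may assume that the neighbor keeps exactly one edge. So exactly one of $a,b$ gains $\mu$.
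\item A \emph{switch} is a tree of agents with edges to outside agents, called poles, such that each tree agent has degree at least two in the whole graph. One pole edge is \emph{special}, and we root the tree at its end. The \emph{upper edge} of a tree agent is the edge to its parent or, for the root, the special edge. A tree agent values each of its other edges at $1$, and values its upper edge at the number of those edges.
\end{itemize}
The switch iterates the heavy-edge gadget of~\cite{KNPSV,MS}. A tree agent that loses its upper edge needs all its other edges. Hence a switch that gives up its special edge must keep all its other pole edges, and it can then be satisfied. If it keeps the special edge, all its agents can take their upper edges, and it needs no other pole edge.

\begin{lemma}\label{lem:necklace}
\textsc{Graphical EF} is W[1]-hard parameterized by $p$ on minors of necklaces.
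\end{lemma}
\begin{proof}
We reduce from \textsc{Clique}. We are given a graph $H$ on $\{0,\dots,\nu-1\}$ and an integer $2\le\kappa\le\nu$. Put $Q=4\nu^2$. A \emph{test} consists of a multiset of positive integers and an offset $o$. It \emph{accepts} an integer $X$ if $X+o$ is the sum of a sub-multiset.

The first test has $\nu-1$ copies of each of $Q,Q^2,\dots,Q^\kappa$, and offset $0$. It accepts exactly the numbers $X=\sum_j x_jQ^j$ with $0\le x_j<\nu$.

We add one test for each pair of indices $i<j$ and each ordered pair $(\alpha,\beta)$ of equal or nonadjacent vertices of $H$. With $\gamma=\alpha+\nu\beta$, its offset is $(\nu^2-\gamma)Q^i$, and its multiset has
\begin{itemize}
\item $\nu-1$ copies of $Q^j-\nu Q^i$, and $\nu-1$ copies of $Q^l$ for each $l\ne i,j$;
\item $\nu^2-1$ copies of $Q^i$, and one copy of $(\nu^2+1)Q^i$.
\end{itemize}
This test accepts exactly the numbers
\[
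(y-\nu x'_j)\,Q^i+\sum_{l\ne i}x'_lQ^l
\qquad\text{with } 0\le x'_l<\nu \text{ and } 1\le|y-\gamma|\le\nu^2 .
\]
Compare such an expansion with one accepted by the first test. Corresponding coefficients differ by less than $Q$, so the numbers are equal only if all coefficients agree. Thus a number accepted by the first test passes this test exactly when $x_i+\nu x_j\ne\gamma$, that is, when $(x_i,x_j)\ne(\alpha,\beta)$. It follows that $H$ has a clique of size $\kappa$ if and only if some integer is accepted by all tests.

Number the tests $1,\dots,r$ cyclically, noting that $r\ge3$. Let test $l$ have offset $o_l$ and total sum $\sigma_l$. Create agents $v_1,\dots,v_r$. For each number in test $l$, put a shared item of that size between $v_l$ and $v_{l+1}$. Prescribe the demand $\sigma_l-o_l+o_{l+1}$ for $v_{l+1}$. The graph, including the leaves, is a minor of a necklace. The construction takes polynomial time, and $p\le2\kappa+3$.

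Write the gain of $v_l$ from the items of test $l$ as $X_l+o_l$. Then $v_{l+1}$ has utility $\sigma_l-X_l-o_l+X_{l+1}+o_{l+1}$, so it is satisfied exactly when $X_{l+1}\ge X_l$.

\paragraph{Forward Direction.} If all tests accept $X$, divide the items so that $X_l=X$ for every $l$. All agents are satisfied.

\paragraph{Reverse Direction.} If all agents are satisfied, the cyclic inequalities force all $X_l$ to be equal. Every test accepts their common value. \qed
\end{proof}

The next two reductions start from \textsc{Multidimensional Subset Sum}. Its input, written in unary, is a matrix $A\in\{0,\dots,M\}^{m\times N}$ with $M\ge1$ and a vector $c\in\{0,\dots,NM\}^m$. The question is whether some set of columns sums to $c$. This problem is W[1]-hard parameterized by $m$; see~\cite{GKO}.

\begin{lemma}\label{lem:thetahard}
For each $j\in\{0,1,2\}$, \textsc{Graphical EF} is W[1]-hard parameterized by $p$ on minors of the graphs $\Theta^j_t$.
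\end{lemma}
\begin{proof}
Put $Q=NM+1$ and
\[
\omega_l=\sum_i A_{il}Q^i,\qquad W=\sum_i MQ^i,\qquad \gamma=\sum_i c_iQ^i .
\]
There are no carries in base $Q$, so a set $J$ of columns sums to $c$ exactly when $\sum_{l\in J}\omega_l=\gamma$.

Take poles $a,b$ and, for each column $l$, one pair of arms as in $\Theta^j_t$ with $t=mM+2$. Make this tree a switch whose special edge goes to $b$. For each $i$, agent $a$ values $A_{il}$ of its edges to this switch at $Q^i$. Agent $b$ values the special edge at $W$ and, for each $i$, values $M-A_{il}$ other edges at $Q^i$. The remaining pole edges are worth $0$ to the poles. Prescribe the demands $\gamma$ for $a$ and $NW-\gamma$ for $b$. The graph is a minor of a larger member of the family, and $p\le m+2$.

\paragraph{Forward Direction.} Suppose that $J$ sums to $c$. Let the switches in $J$ give up all pole edges except the special one, and let the other switches give up only the special edge. Then $a$ receives $\sum_{l\in J}\omega_l=\gamma$, and $b$ receives $NW-\sum_{l\in J}\omega_l=NW-\gamma$.

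\paragraph{Reverse Direction.} Given a solution, let $J$ be the set of switches that keep their special edge. Then $a$ receives at most $\sum_{l\in J}\omega_l$, and $b$ receives at most $NW-\sum_{l\in J}\omega_l$. The two demands force $\sum_{l\in J}\omega_l=\gamma$. \qed
\end{proof}

\begin{proof}[of the lower bounds in Theorem~\ref{thm:class}]
In part 2, the class contains infinitely many members of one of the four families, and hence the whole family. Lemma~\ref{lem:necklace} or Lemma~\ref{lem:thetahard} applies.

The other two parts follow the reductions from \textsc{Partition} and \textsc{SAT} in~\cite{KNPSV}. For part 1, turn the numbers of a \textsc{Partition} instance into shared items between two agents, and prescribe half the total as the demand of each. The graph is a subgraph of some $K_{2,t}$.

For part 3, we start from planar monotone \textsc{3-SAT}, which is NP-hard~\cite{BK}. Here the incidence graph is drawn without crossings, with the variables on a line, the all-positive clauses above it, and the all-negative clauses below it. Splitting each variable into two adjacent literal agents therefore preserves planarity. A clause values each of its edges at $1$. A literal values each of its clause edges at $1$, and values its variable edge at the number of its clause edges. Thus $p\le2$. Call a literal true if it holds the variable edge. A true literal needs none of its clause edges, and a false literal needs all of them. Each clause needs one edge, so a solution exists exactly when the formula is satisfiable. \qed
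\end{proof}

Finally, switches show that Theorem~\ref{thm:tpw} does not extend to two other common relaxations of vertex cover, unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{theorem}\label{thm:td}
Even for $p=2$, \textsc{Graphical EF} is W[1]-hard parameterized by the number of vertices whose deletion leaves a forest of stars, and hence by treedepth plus feedback vertex number.
\end{theorem}
\begin{proof}
Add $N$ zero columns to an instance of \textsc{Multidimensional Subset Sum}, so that we may ask for exactly $N$ columns summing to $c$. Create poles $z$ and $a_i,b_i$ for $i=1,\dots,m$, who value all their edges at $1$. Column $l$ becomes a switch that is a star with $mM+1$ leaves, each joined to one pole. For each $i$, we join $A_{il}$ leaves to $a_i$ and $M-A_{il}$ leaves to $b_i$. The last leaf is joined to $z$ by the special edge. Prescribe demands so that $z$ needs $N$ edges, $a_i$ may lose at most $c_i$ edges, and $b_i$ may lose at most $NM-c_i$ edges. Then $p\le2$, and deleting the $2m+1$ poles leaves a forest of stars.

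\paragraph{Forward Direction.} Let the switches of $N$ columns summing to $c$ give up their special edges, and let the other switches give up all other pole edges. Every demand is met.

\paragraph{Reverse Direction.} Let $J$ be the set of switches that give up their special edges, so that $|J|\ge N$. For each $i$, the demands of $a_i$ and $b_i$ imply
\[
\sum_{l\in J}A_{il}\le c_i,\qquad \sum_{l\in J}(M-A_{il})\le NM-c_i .
\]
Adding these gives $M|J|\le NM$. So both are equalities, and $J$ sums to $c$. \qed
\end{proof}

\section{Concluding Remarks}

We extended the vertex cover theorem for envy-free graphical allocations to tree-partition-width, and classified the minor-closed classes of simple graphs by how the number of distinct utilities affects the complexity. Some questions remain. We made no attempt to optimize the function $f$. Our exponent on $K_{2,t}$-minor-free graphs grows with $t$, and we do not know whether it must. It would also be interesting to classify the classes that are closed only under topological minors, and to find the corresponding boundaries for EFX orientations.

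\end{document}
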